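\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\convP}{\overset{p}{\longrightarrow}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the limit theorem for projected residual processes
in multilevel linear mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cumulative residual tests sort the residuals by a prediction estimated from
the same data. For mixed models with nested or crossed factors, Peterlin
proved that smoothly weighted paths of projected residuals, ordered by the
fixed prediction, have the same Gaussian limit as their simulated
counterparts, even when the errors are not Gaussian. We give a short proof
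of this theorem. The effect of the fit is removed by counting dimensions:
all weight vectors with parameters within $h$ of the truth lie, up to
$O(h^3)$ per coordinate, in one deterministic subspace of dimension
$O(1/h)$. The Cauchy--Schwarz inequality then handles the estimated slopes,
the estimated scales and all thresholds at once, for observed and simulated
paths alike. What remains is a central limit theorem with deterministic
coefficients and a law of large numbers. The proof also weakens two
hypotheses. Fourth moments are not needed, and the residual rank can replace
the sample size in the rate required of the slopes.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a plot of cumulative residuals each error acts twice. It enters the
residuals that are summed, and it moves the fitted prediction that sorts
them. A simulated path uses the same sorting with new, independent noise.
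Before the two paths can be compared, one has to show that the dependence
between residuals and sorting does no harm.

Tests of this kind were developed by \citet{Su91}, \citet{Stute97} and
\citet{Lin02}, and for mixed models by \citet{Pan05} and \citet{PKB23}.
\citet{Pet26a} treats several grouping factors by projecting the residuals
off every fixed and random design column. With Gaussian errors the direction
of the projected residual is independent of the fit, which gives an exact
test \citep{Pet26b}. With other errors this independence is lost. The main
limit theorem of \citet[Theorem~2]{Pet26a} covers that case for the
fixed-prediction ordering, provided that the slopes are estimated with error
$o_p(n^{-1/6})$.

Estimated parameters are usually removed from an empirical process by a
Donsker or entropy condition \citep{vdVW07}. Those results do not apply
directly here. The projected residuals are dependent, and if the projection
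is moved onto the weights, the weights need no longer be monotone or
uniformly bounded. A projection does, however, contract Euclidean length. We
therefore control the fit by an argument that uses only lengths.

The proof has three steps; Sections~\ref{sec:model} and~\ref{sec:theorem}
give the definitions and the statement.
\begin{enumerate}[label=(\roman*),nosep]
\item \emph{Fitted weights} (Section~\ref{sec:fitted}). A dimension count
shows that the true weights can replace the fitted ones, however the fit
depends on the noise (Lemma~\ref{lem:replace}).
\item \emph{Deterministic weights} (Section~\ref{sec:oracle}). Textbook
arguments give the Gaussian limit at the true weights and the consistency of
the residual variance (Lemma~\ref{lem:oracle}).
\item \emph{The three paths} (Section~\ref{sec:proof}). The lemmas are
applied once to the errors and once to the simulated draws.
\end{enumerate}
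The simplification lies in step~(i). It needs no chaining or maximal
inequality, and no derivative of the process with respect to its parameters.
It also makes a conditional central limit theorem unnecessary: tightness,
the covariance and Lindeberg's condition are never checked at the fitted
weights.

The ingredients of step~(i) are classical. Approximation by piecewise
polynomials is the method of \citet{BS67}. Balancing an approximation error
against the length of the noise projected on the approximating space is
standard in least-squares theory \citep[for example][]{Chen88,Baraud00}. Our
contribution is to use them for the fitted ordering, with the observations
grouped along the true prediction only. The one earlier proof of the theorem
that we know of is in Section~S3 of the supplement to \citet{Pet26a}. That
supplement was not available to us, so we make no line-by-line comparison
with it, and we claim no novelty for step~(ii). No result of that paper is
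used below.

\section{Model and processes}\label{sec:model}

\subsection{The model}
We condition on a sequence of designs and mostly suppress the index $n$. The
response is
\[
 y=X\beta+Zb+\epsilon\in\R^n,
\]
where $X$ has $p$ columns and $b$ collects the random effects of all
factors. Let $R$ be the orthogonal projection onto the orthogonal complement
of the columns of $[X,Z]$, and let $r$ be its rank. Then $Ry=R\epsilon$, and
we need nothing else about $Z$ or $b$. The residual standard deviation is
$\widetilde\sigma=\|Ry\|/\sqrt r$, where $\|\cdot\|$ is the Euclidean norm.

Let $\tilde x_i$ be row $i$ of $X$ with the intercept entry, if any,
deleted. Let $\gamma$ be the corresponding slopes and $\widehat\gamma$ any
estimator of them, for instance the one from a maximum likelihood or
restricted maximum likelihood fit. Measured from their intercepts, the
oracle predictions are $u_i=\tilde x_i\tp\gamma$ and the fitted predictions
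are $\tilde x_i\tp\widehat\gamma$. Write $I_n^0$ and $I_n$ for their
respective ranges between the 5th and 95th sample percentiles. As usual, a
sample percentile is an order statistic or a prescribed convex combination
of order statistics.

\subsection{Weights and scales}
Let $\phi(x)=1-10x^3+15x^4-6x^5$ on $[0,1]$, with $\phi=1$ to the left of
this interval and $\phi=0$ to the right. On $[0,1]$ we have
$\phi'(x)=-30x^2(1-x)^2$. Hence, on the whole line,
\begin{equation}\label{eq:phi}
 0\le\phi\le1,\qquad |\phi'|\le2,\qquad
 \phi''\text{ exists and is Lipschitz}.
\end{equation}
For a real number $\mu$, slopes $g$ and a threshold $t$, the \emph{weight
vector} $w_{\mu,g}(t)\in\R^n$ has coordinates
$\phi\bigl(\mu(\tilde x_i\tp g-t)\bigr)$.

Fix $J$ and constants $c_1,\dots,c_J>0$. For each $j$ the oracle scale
$\lambda_j$ and the fitted scale $\widehat\lambda_j$ are either
\emph{constant}, $\lambda_j=\widehat\lambda_j=c_j$, or \emph{relative},
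$\lambda_j=c_j/I_n^0$ and $\widehat\lambda_j=c_j/I_n$.

\subsection{The processes}
Let $T$ be a fixed compact interval. We give $C(T)^J$ the norm
$\|f\|_\infty=\max_j\sup_{t\in T}|f_j(t)|$. Two linear maps turn a vector
$z\in\R^n$ into an element of this space:
\[
 (A_nz)_j(t)=n^{-1/2}w_{\lambda_j,\gamma}(t)\tp Rz,\qquad
 (\widehat A_nz)_j(t)
 =n^{-1/2}w_{\widehat\lambda_j,\widehat\gamma}(t)\tp Rz .
\]
The map $A_n$ is deterministic, whereas $\widehat A_n$ depends on the data.
The \emph{oracle}, \emph{primary} and \emph{secondary} paths of
\citet{Pet26a} are, in this order,
\begin{equation}\label{eq:paths}
 W_n=A_n(\epsilon/\sigma),\qquad
 \widehat W_n=\widehat A_n(y/\widetilde\sigma)
  =\frac{\sigma}{\widetilde\sigma}\,\widehat A_n(\epsilon/\sigma),\qquad
 \widehat W_n^{\#}=\widehat A_n\xi .
\end{equation}
Here $\sigma^2$ is the error variance. The \emph{fresh draw} $\xi$ is
independent of the data, and its coordinates are independent with a common,
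fixed law of mean zero and variance one. If $\widetilde\sigma=0$, or if
$I_n=0$ at a relative scale, we replace the zero by one; the proof shows that
this happens with probability tending to zero.

\section{The limit theorem under independent errors}\label{sec:theorem}

\begin{theorem}[A common limit for the three paths]\label{thm:main}
Assume the following.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item The errors are independent and centred, with variance $\sigma^2>0$,
and their squares are uniformly integrable over $n$ and $i$.
\item The number $p$ is fixed, $r\to\infty$, and $\|\tilde x_i\|\le M$ and
$u_i\in T$ for all $n$ and $i$. If a relative scale is used, then
$I_n^0\ge\iota$. Here $M$ and $\iota$ are positive constants.
\item $\|\widehat\gamma-\gamma\|=o_p(r^{-1/6})$.
\item For all $j,k\le J$ and $s,t\in T$,
\[
 n^{-1/2}\max_i\bigl|\bigl(Rw_{\lambda_j,\gamma}(t)\bigr)_i\bigr|\to0,
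 \qquad
 n^{-1}w_{\lambda_j,\gamma}(s)\tp Rw_{\lambda_k,\gamma}(t)\to K_{jk}(s,t).
\]
\end{enumerate}
Then there is a centred Gaussian element $G$ of $C(T)^J$ with covariance
kernel $K$, the pair $(W_n,\widehat W_n)$ converges in law to $(G,G)$, and
$\|\widehat W_n-W_n\|_\infty\convP0$. For every law of the fresh draws,
\begin{equation}\label{eq:conditional}
 \sup_{F\in\mathrm{BL}}
 \bigl|\E[F(\widehat W_n^{\#})\mid\mathrm{data}]-\E F(G)\bigr|\convP0,
\end{equation}
where $\mathrm{BL}$ is the set of $1$-Lipschitz functions from $C(T)^J$ to
$[-1,1]$.
\end{theorem}

Statement \eqref{eq:conditional} is conditional convergence in law, in
probability. The conclusions are thus those of Theorem~2 of \citet{Pet26a},
and the hypotheses of that theorem imply ours. It assumes bounded fourth
moments, which give the uniform integrability in~(a). It assumes the rate
$o_p(n^{-1/6})$, which gives~(c) because $r\le n$. It also assumes (b)
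and~(d), with the first limit in~(d) uniform in $t$.

By (b) the oracle scales are bounded by a constant, which we call $\Lambda$.

\section{Fitted weights: a dimension count}\label{sec:fitted}

A change of size $h$ in the parameters changes a weight vector by $O(h)$ per
coordinate. The Cauchy--Schwarz inequality bounds the effect on a path by a
multiple of $h$ times the length of the projected noise, which is of order
$\sqrt r$. This is too large. But the possible changes lie almost entirely in
a space of dimension $O(1/h)$, where the noise has length of order
$h^{-1/2}$ at most.

\begin{lemma}[Replacing the weights]\label{lem:replace}
Suppose that $\|\tilde x_i\|\le M$ and $u_i\in T$ for all $i$. Let
$0<\lambda\le\Lambda$ and $0<h\le1$, and let $\zeta$ be any random vector in
$\R^n$ with $\E\zeta\zeta\tp=I$. Then
\[
 \E\sup_{\mu,g,t}\,
 n^{-1/2}\bigl|\{w_{\mu,g}(t)-w_{\lambda,\gamma}(t)\}\tp R\zeta\bigr|
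 \le C\bigl(\sqrt h+h^3\sqrt r\bigr),
\]
where the supremum is over $|\mu-\lambda|\le h$, $\|g-\gamma\|\le h$ and
$t\in T$. The constant $C$ depends only on $p$, $M$, $\Lambda$ and the length
$|T|$.
\end{lemma}

\begin{proof}
The value of $C$ may change from line to line. Partition $T$ into at most
$(|T|+1)/h$ intervals $T_\ell$ of length at most $h$, and pick
$a_\ell\in T_\ell$. Call $\{i:u_i\in T_\ell\}$ the $\ell$th \emph{bin}. Let
$\mathcal V$ be the space of all $v\in\R^n$ such that, on each bin, $v_i$ is
a polynomial of degree at most two in $\tilde x_i$; the polynomial may vary
from bin to bin. This space is deterministic, and
\[
 \dim\mathcal V\le(p+1)^2(|T|+1)/h\le C/h .
\]
Let $P$ be the orthogonal projection onto $\mathcal V$.

Take any $(\mu,g,t)$ in the range of the supremum. For $i$ in bin $\ell$, the
argument $\mu(\tilde x_i\tp g-t)$ of $\phi$ is affine in $\tilde x_i$, and its
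distance from the point $\mu(a_\ell-t)$ is
\[
 |\mu|\,\bigl|\tilde x_i\tp(g-\gamma)+u_i-a_\ell\bigr|\le(\Lambda+1)(M+1)h .
\]
On each bin replace $\phi$ by its quadratic Taylor polynomial at that point.
This turns $w_{\mu,g}(t)$ into a vector of $\mathcal V$. Since $\phi''$ is
Lipschitz, it changes each coordinate by at most $Ch^3$. Therefore
\begin{equation}\label{eq:near}
 \|(I-P)w_{\mu,g}(t)\|\le Ch^3\sqrt n .
\end{equation}

Put $d=w_{\mu,g}(t)-w_{\lambda,\gamma}(t)$. The bound \eqref{eq:near} applies
to both terms, so $\|(I-P)d\|\le Ch^3\sqrt n$. Since $|\phi'|\le2$,
\[
 |d_i|\le2\bigl|\mu\,\tilde x_i\tp(g-\gamma)+(\mu-\lambda)(u_i-t)\bigr|
 \le Ch ,
\]
so $\|d\|\le Ch\sqrt n$. Write
$d\tp R\zeta=d\tp PR\zeta+\{(I-P)d\}\tp R\zeta$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:key}
 n^{-1/2}|d\tp R\zeta|\le Ch\,\|PR\zeta\|+Ch^3\,\|R\zeta\| .
\end{equation}
The right side does not depend on $(\mu,g,t)$. Its expectation has the stated
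bound because
\[
 \E\|PR\zeta\|^2=\tr(PRP)\le\tr P\le C/h,\qquad
 \E\|R\zeta\|^2=\tr R=r. \qedhere
\]
\end{proof}

\section{Deterministic weights}\label{sec:oracle}

Call a sequence of random vectors $\zeta\in\R^n$ \emph{standard} if each has
independent coordinates with mean zero and variance one, and
\[
 \tau(L)=\sup_{n,i}\E\bigl[\zeta_i^2\,1\{|\zeta_i|>L\}\bigr]\to0
 \qquad(L\to\infty).
\]
The vector $\epsilon/\sigma$ is standard by (a). A fresh draw $\xi$ is
standard because its coordinates have one law with finite variance.

\begin{lemma}[Standard noise]\label{lem:oracle}
Assume \textup{(b)} and \textup{(d)}, and let $\zeta$ be standard. Then
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $A_n\zeta$ converges in law in $C(T)^J$ to a centred Gaussian element
$G$ with kernel $K$;
\item $\|R\zeta\|^2/r\convP1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A fixed linear combination of finitely many values of $A_n\zeta$ has the
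form $\sum_iq_i\zeta_i$ with deterministic $q_i$. By (d),
$m_n=\max_i|q_i|\to0$, and $\sum_iq_i^2$ tends to the variance that $K$
assigns to the combination. If this variance is zero, the combination tends
to zero in mean square. Otherwise Lindeberg's theorem
\citep[Theorem~27.2]{Bil95} gives a normal limit, since for every $\delta>0$
\[
 \sum_i\E\bigl[q_i^2\zeta_i^2\,1\{|q_i\zeta_i|>\delta\}\bigr]
 \le\tau(\delta/m_n)\sum_iq_i^2\to0 .
\]
By the Cram\'er--Wold device the finite-dimensional laws converge to the
centred Gaussian laws with kernel $K$.

For tightness let $f=(A_n\zeta)_j$, a continuously differentiable function.
Every deterministic $v$ satisfies $\E(v\tp R\zeta)^2\le\|v\|^2$, so
\eqref{eq:phi} gives $\E f(t)^2\le1$ and $\E f'(t)^2\le4\Lambda^2$. Fix
$t_0\in T$ and put $H(f)=f(t_0)^2+\int_Tf'(t)^2\,dt$. Then
\[
 \E H(f)\le1+4\Lambda^2|T|,\qquad |f(t)-f(s)|^2\le|t-s|\,H(f).
\]
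By the second bound and the Arzel\`a--Ascoli theorem, each set $\{H\le L\}$
is relatively compact in $C(T)$. By the first bound and Markov's inequality,
each of the $J$ components is therefore tight, and so is $A_n\zeta$.
Prokhorov's theorem \citep[Theorem~5.1]{Bil99} gives every subsequence a
further subsequence that converges in law in $C(T)^J$. All these limits have
the finite-dimensional laws found above, so they coincide.

(ii) We have $R_{ii}\ge0$ and $\sum_{i,k}R_{ik}^2=\sum_iR_{ii}=r$, and
\[
 \|R\zeta\|^2-r=\sum_{i\ne k}R_{ik}\zeta_i\zeta_k
 +\sum_iR_{ii}(\zeta_i^2-1).
\]
The first sum has second moment $2\sum_{i\ne k}R_{ik}^2\le2r$. In the second,
split $\zeta_i^2$ into $\zeta_i^21\{|\zeta_i|\le L\}$ and
$\zeta_i^21\{|\zeta_i|>L\}$, and centre both parts. The first parts are
independent with variances at most $L^2$. The centred second parts have mean
absolute value at most $2\tau(L)$. Hence
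\[
 \E\bigl|\,\|R\zeta\|^2/r-1\bigr|\le(\sqrt2+L)/\sqrt r+2\tau(L),
\]
which tends to zero for $L=r^{1/4}$.
\end{proof}

\section{Oracle, primary and secondary paths}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Passing from $\gamma$ to $\widehat\gamma$ moves each prediction by at most
$M\|\widehat\gamma-\gamma\|$. The same bound holds for each order statistic,
so $|I_n-I_n^0|\le2M\|\widehat\gamma-\gamma\|$. The function $1/x$ is
Lipschitz on $[\iota/2,\infty)$. Thus (b) and (c) give
\[
 \Delta_n=\|\widehat\gamma-\gamma\|+\max_j|\widehat\lambda_j-\lambda_j|
 =o_p(r^{-1/6}).
\]
Let $\zeta$ be $\epsilon/\sigma$ or $\xi$. Fix $\delta>0$ and $0<\eta\le1$,
and put $h=\eta r^{-1/6}$. On the event $\Delta_n\le h$ the fitted parameters
lie in the range of the supremum in Lemma~\ref{lem:replace}, for each of the
$J$ scales. By Markov's inequality,
\[
 \Pr\bigl(\|\widehat A_n\zeta-A_n\zeta\|_\infty>\delta\bigr)
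 \le\Pr(\Delta_n>h)+JC(\sqrt h+\eta^3)/\delta .
\]
Letting $n\to\infty$ and then $\eta\to0$ shows that
\begin{equation}\label{eq:replace}
 \|\widehat A_n\zeta-A_n\zeta\|_\infty\convP0 .
\end{equation}

First take $\zeta=\epsilon/\sigma$. By Lemma~\ref{lem:oracle}, $W_n$
converges in law to $G$ and
$\widetilde\sigma^2/\sigma^2=\|R\zeta\|^2/r\convP1$. By \eqref{eq:paths} and
\eqref{eq:replace},
\[
 \widehat W_n-W_n
 =\frac{\sigma}{\widetilde\sigma}(\widehat A_n\zeta-A_n\zeta)
 +\Bigl(\frac{\sigma}{\widetilde\sigma}-1\Bigr)W_n\convP0
\]
in $C(T)^J$. Hence $(W_n,\widehat W_n)$ converges in law to $(G,G)$.

Now take $\zeta=\xi$. The path $A_n\xi$ is independent of the data, so the
left side of \eqref{eq:conditional} is at most
\[
 \E\bigl[\min\{2,\|\widehat A_n\xi-A_n\xi\|_\infty\}\bigm|\mathrm{data}\bigr]
 +\sup_{F\in\mathrm{BL}}\bigl|\E F(A_n\xi)-\E F(G)\bigr| .
\]
The first term tends to zero in mean by \eqref{eq:replace}. The second is
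deterministic. It tends to zero by Lemma~\ref{lem:oracle}(i), because the
bounded-Lipschitz distance metrises convergence in law on a separable metric
space \citep[Theorem~11.3.3]{Dud02}.
\end{proof}

\paragraph{Several draws.}
A Monte Carlo test uses $B$ independent fresh draws $\xi_1,\dots,\xi_B$. For
fixed $B$, the proof shows that the primary path and the $B$ secondary paths
differ by $o_p(1)$ from $A_n(\epsilon/\sigma),A_n\xi_1,\dots,A_n\xi_B$. These
are independent at every sample size. The $B+1$ paths therefore converge
jointly to independent copies of $G$.

\section{Discussion}\label{sec:discussion}

The proof separates the roles of the hypotheses. Independence of the errors
and condition~(d) are used only at deterministic weights. The fit is handled
by inequality \eqref{eq:key}, which holds for every realisation of the noise
and involves the grouping structure only through the fact that $R$ is an
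orthogonal projection. For this reason one argument serves both the errors,
which influence the fit, and the fresh draws, which do not. The two also need
the same moment condition. In particular, independent errors from any one
centred law with finite positive variance are covered.

The two terms of Lemma~\ref{lem:replace} explain the remaining conditions.
The term $\sqrt h$ is small for any fixed number of covariates because the
bins divide a single direction, that of the true prediction. The term
$h^3\sqrt r$ is the error of a quadratic approximation to $\phi$, and it is
the only source of the exponent $1/6$. Suppose that the quintic is replaced by
a weight that satisfies \eqref{eq:phi} and has a Lipschitz derivative of order
$k-1$, where $k\ge3$. Polynomials of degree $k-1$ then give the bound
$C(\sqrt h+h^k\sqrt r)$, with $C$ depending also on $k$ and the weight, and the
same proof gives the theorem under
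$\|\widehat\gamma-\gamma\|=o_p(r^{-1/(2k)})$.

Like the original theorem, the argument concerns smooth weights and the
fixed-prediction ordering. Indicator weights need not satisfy
\eqref{eq:near}. If the ordering includes predicted random effects, the bins
depend on the errors, and the trace formula for $\E\|PR\zeta\|^2$ is no longer
available.

\end{document}
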